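# When a Few Bits are Not Enough: The Value of Information in Potential Game Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In game design, agents are given cost functions whose equilibria approximate a global optimum. For resource allocation problems, a linear program gives the best *local* cost functions, which add up over resources and ignore the agents' action sets. Tolls computed from the action sets can do better. We ask how much a designer must know to beat the linear program.

Fix the number of agents and finitely many resource types, and consider $m$ fully observed resources. We show that a design which uses $k$ bits about the action sets to select a potential function, however nonlocal, improves the price-of-anarchy by at most $O(\sqrt{(k+1)/m})$. In local resource allocation games whose optimal local price-of-anarchy exceeds one, the best improvement therefore vanishes when $k=o(m)$, and we show that it does not vanish otherwise. For polynomial congestion games, and all but finitely many numbers of agents, it is $\Theta(\sqrt{k/m})$ whenever $8\log_2m+10\le k\le m$. If instead each agent knows only its own action set, no potential is needed: for arbitrary finite resource types and resource-by-resource sensing, a linear program gives the exact optimum over all cost functions.

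## I. Introduction

Large multiagent systems are often coordinated by giving each agent a cost function to minimize. The resulting guarantee is the *price-of-anarchy*, the worst ratio between the system cost at an equilibrium and at an optimum.

Chandan, Paccagnan and Marden [1] asked how cost functions should be designed to minimize this ratio. They introduced generalized smoothness, and used it to find the best design among those that sum a fixed rule over the selected resources.

This is a small part of the design space. A cost function could depend nonlinearly on the entire allocation, on the agents' identities, or on a summary of what the agents are able to do. Is the linear program of [1] a limit of game design, or only of one family of designs? We quantify the information needed to surpass it.

### A. Related Works

The programs in [1], [2] build on the smoothness framework [4]. For congestion games, [3] shows that they are optimal among all tolls determined by a resource's own latency function. Singh and Brown [5] extend the approach to information networks. All of these results concern costs that are additive over resources.

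Tolls that depend on the action sets perform strictly better [6], [7], [8]. For affine latencies they achieve $2$, against $2.012$ for local tolls, and improving on $2$ is NP-hard [8]. Computational hardness yields lower bounds for broad classes of designs [9], but it cannot yield ours, which lie above the factor attainable in polynomial time.

Particular kinds of side information have also been studied, including the cardinality of a covering problem [10], the underlying network [11], and predictions [12]. We allow any information and bound its length, as in the advice complexity of online algorithms. The closest result in spirit is Mikkelsen's theorem [13] that, for many online problems, sublinear advice is no better than randomization.

Our use of duality follows [14], [2]. Our lower bounds use the blowing-up method of information theory [15].

### B. Our Contributions

The number $n\ge2$ of agents is fixed throughout, and constants may depend on $n$ and on the resource types.

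1. For arbitrary resource types, local designs are optimal among all designs in which no agent knows another's action set (Theorems 1 and 2).
2. With $m$ fully observed resources, selecting a potential function with $k$ bits improves on the linear program by $O(\sqrt{(k+1)/m})$ at most (Theorem 3). The bits may be chosen with full knowledge of the instance and unlimited computation.
3. In local resource allocation games whose optimal local price-of-anarchy exceeds one, $\Theta(m)$ bits are necessary and sufficient for a potential design to gain a constant (Theorem 4).
4. For polynomial congestion games the square root is exact, for $8\log_2m+10\le k\le m$ and all but finitely many $n$. For affine latencies it is exact for every $n\ge7$ (Theorem 5).

The proofs of Lemma 1 and Theorem 5 appear in the appendix.

## II. Problem Statement

Let $N=\{1,\dots,n\}$ be the set of agents. A *resource type* $\tau$ consists of:

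- finite sets $X_1,\dots,X_n$, listing the ways each agent can use the resource;
- a cost $c:X\to\mathbb R_{\ge0}$, not identically zero, where $X=\prod_iX_i$;
- maps $\omega_i$ on $X_{-i}$, describing what agent $i$ senses of the others' use.

The type is *fully observed* if every $\omega_i$ is the identity.

A *system* has resources $r=1,\dots,m$, each with a value $v_r\ge0$ and a type from a set $\mathcal T$. An action of agent $i$ is a vector $a_i=(a_i^r)_r$ in $U_i=\prod_rX_i^r$. For an allocation $a\in U=\prod_iU_i$, write $a^r=(a_i^r)_i$. The system cost is
$$C(a)=\sum_r v_r\,c_r(a^r),$$
and agent $i$ senses $\omega_i(a_{-i}):=(\omega_i^r(a^r_{-i}))_r$. This model includes weighted congestion games, set-dependent costs and information networks.

An *instance* specifies arbitrary nonempty action sets $\mathcal A_i\subseteq U_i$. Given cost functions $J_i$, an allocation $a\in\mathcal A=\prod_i\mathcal A_i$ is a Nash equilibrium if
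$$J_i(a)\le J_i(u,a_{-i})\qquad\forall u\in\mathcal A_i,\ \forall i\in N.$$
A *design* assigns cost functions to every instance. Its price-of-anarchy is the supremum of $C(a)/\min_{\mathcal A}C$ over all systems, instances and Nash equilibria. We read $0/0$ as $1$, and a positive number over $0$ as $\infty$. We consider three kinds of design.

*Local designs.* Each type has rules $f_1,\dots,f_n$. Writing $f_i^r$ for the rules of resource $r$,
$$J_i(a)=\sum_rv_r\,f_i^r\big(a_i^r,\omega_i^r(a_{-i}^r)\big).$$

*Uncoupled designs.* Here $J_i(a)$ is any function of the system, of $i$ and $\mathcal A_i$, and of $(a_i,\omega_i(a_{-i}))$. The name is borrowed from [17].

*$k$-bit potential designs*, for fully observed types. For each system, the designer prepares a menu of at most $2^k$ profiles $(J_1,\dots,J_n)$ of functions on $U$. Each profile must have a generalized ordinal potential [18], that is, a function $\Phi:U\to\mathbb R$ with
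$$J_i(u,a_{-i})<J_i(a)\ \Longrightarrow\ \Phi(u,a_{-i})<\Phi(a).$$
An arbitrary function of the instance selects one profile from the menu. The costs depend on the action sets only through this selection.

By Rosenthal's theorem [19], any scheme of load-dependent tolls that uses at most $2^k$ toll vectors per system is a $k$-bit potential design. We write $\mathrm{PoA}(m,k)$ for the infimum of the price-of-anarchy of $k$-bit potential designs on systems with $m$ resources.

We address two questions:

1. Can an uncoupled design outperform the best local design?
2. How quickly does $\mathrm{PoA}(m,k)$ decrease with $k$?

## III. The Generalized Smoothness Program

Imposing the generalized smoothness inequality of [1] on a single resource gives a linear program. Let $\alpha^*(\tau)$ be the least $\alpha$ for which there are rules $f_i$ satisfying
$$\sum_i\Big[f_i\big(t_i,\omega_i(s_{-i})\big)-f_i\big(s_i,\omega_i(s_{-i})\big)\Big]+c(s)\le\alpha\,c(t)\qquad\forall s,t\in X.\tag{1}$$
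Set $\alpha^*(\tau)=\infty$ if the program is infeasible, and $\alpha^*(\mathcal T)=\sup_{\tau\in\mathcal T}\alpha^*(\tau)$.

Call a random pair $(s,t)\in X\times X$ *balanced* if, for every $i$, the pairs $(s_i,\omega_i(s_{-i}))$ and $(t_i,\omega_i(s_{-i}))$ have the same law. Informally, an agent that switches from $s_i$ to $t_i$ sees no statistical change.

**Theorem 1.** *If $\alpha^*(\mathcal T)<\infty$, the local design given by optimal solutions of (1) has price-of-anarchy at most $\alpha^*(\mathcal T)$. For every type,*
$$\alpha^*(\tau)=\sup\left\{\frac{\mathbb E\,c(s)}{\mathbb E\,c(t)}\ :\ (s,t)\text{ balanced},\ \mathbb E\,c(t)>0\right\},\tag{2}$$
*and the supremum is attained when finite.*

*Proof.* Let $o$ be an optimal allocation. Apply (1) to $(a^r,o^r)$, multiply by $v_r$, and sum over resources:
$$\sum_i\big[J_i(o_i,a_{-i})-J_i(a)\big]+C(a)\le\alpha^*(\mathcal T)\,C(o).\tag{3}$$
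At an equilibrium each bracket is nonnegative, which proves the first claim.

The dual of (1) maximizes $\sum\mu(s,t)c(s)$ over $\mu\ge0$. The variable $\alpha$ gives the constraint $\sum\mu(s,t)c(t)=1$, and the variables $f_i$ give the balance equations. The dual is feasible, since any measure supported on $s=t$ is balanced. Strong duality gives (2). ∎

## IV. Limits of Nonlocal Designs

Both lower bounds start from the same random construction. Fix a type $\tau$ and a balanced pair, and put $P=\mathbb E\,c(s)$, $Q=\mathbb E\,c(t)>0$ and $M=\max c$. Take $m$ resources of type $\tau$ and value $1$. Draw allocations $S,T$ by letting the pairs $(S^r,T^r)$ be independent copies of $(s,t)$. Let $\operatorname{dist}$ be Hamming distance on $U_i$. For an integer $k\ge0$, set
$$\delta=\frac{2^{-k}}{4n},\qquad D=\sqrt{2m\ln(1/\delta)}.$$
We use three facts.

**Fact 1.** *Conditionally on $\omega_i(S_{-i})$, the actions $S_i$ and $T_i$ have the same law, and it is a product measure.*

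The conditioning acts on each resource separately. Balance equates the two conditional laws on each resource.

**Fact 2** (blowing-up [15], [16]). *If $\nu$ is a product measure on $U_i$ and $\nu(F)\ge\delta$, then $\nu\{u:\operatorname{dist}(u,F)>D\}\le\delta$.*

Let $Z=\operatorname{dist}(\cdot,F)$. McDiarmid's inequality [16] bounds the probability of each of the events $Z\le\mathbb EZ-\lambda$ and $Z\ge\mathbb EZ+\lambda$ by $\exp(-2\lambda^2/m)$. Since $Z=0$ on $F$, the first bound gives $\mathbb EZ\le D/2$. Apply the second with $\lambda=D/2$.

**Fact 3.** *There is a constant $K$, independent of $m$ and $k$, for which the following holds with probability greater than $0.7$. All allocations $a,o$ with $\operatorname{dist}(a_i,S_i)\le D$ and $\operatorname{dist}(o_i,T_i)\le D$ for every $i$ satisfy*
$$\frac{C(a)}{C(o)}\ge\frac PQ-K\sqrt{\frac{k+1}m}.\tag{4}$$

By Hoeffding's inequality, with probability at least $1-2\exp(-2)$ we have both $C(S)\ge mP-M\sqrt m$ and $C(T)\le mQ+M\sqrt m$. Passing to $a$ or $o$ changes at most $nD$ resources. With $\epsilon=M(\sqrt m+nD)/m$, the ratio is therefore at least
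$$\frac{P-\epsilon}{Q+\epsilon}\ge\frac PQ-\frac{P+Q}{Q^2}\,\epsilon.$$
Now use $\ln(1/\delta)\le(k+1)\ln(4n)$.

### A. Uncoupled Designs

**Theorem 2.** *For any set of types $\mathcal T$, every uncoupled design has price-of-anarchy at least $\alpha^*(\mathcal T)$. When this value is finite, the local design of Theorem 1 is thus optimal among all uncoupled designs.*

*Proof.* Use the construction above with $k=0$.

We first turn the design into rankings. Fix an agent $i$ and a sensed vector $\xi$. List $U_i$ as $u_1,u_2,\dots$, choosing $u_l$ to be a best response to $\xi$ when the action set is $U_i\setminus\{u_1,\dots,u_{l-1}\}$. Put $R_{i,\xi}(u_l)=l$. By construction, every action $u$ is a best response to $\xi$ when the action set is $\{u':R_{i,\xi}(u')\ge R_{i,\xi}(u)\}$.

Now condition on $\xi=\omega_i(S_{-i})$. Write $R_i=R_{i,\xi}$, and let $\nu$ be the law in Fact 1. Let $\theta_i$ be the largest integer with $\nu(R_i\ge\theta_i)\ge\delta$, so that $\nu(R_i>\theta_i)<\delta$. By Facts 1 and 2, each of the events
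$$R_i(S_i)\le\theta_i,\qquad\operatorname{dist}\big(T_i,\{R_i\ge\theta_i\}\big)\le D$$
fails with probability at most $\delta$. Since $2n\delta=1/2$, some outcome satisfies all of these events and the event in Fact 3.

Fix such an outcome. Choose $o_i$ within distance $D$ of $T_i$ with $R_i(o_i)\ge\theta_i$, and set
$$\mathcal A_i=\{u:R_i(u)\ge R_i(S_i)\}.$$
Then $S$ is a Nash equilibrium and $o$ is feasible. By (4), the price-of-anarchy is at least $P/Q-K/\sqrt m$. Let $m\to\infty$ and apply (2) to each type. ∎

If the design also ignores each agent's own action set, the sets $\mathcal A_i=\{S_i,o_i\}$ suffice.

### B. Potential Designs with $k$ Bits

The preceding instance has one prescribed bad equilibrium, which a short message could single out and destroy. Against a menu, we need one instance that defeats every entry at once.

Call $a\in\mathcal A$ a *local minimum* of $\Phi$ if no feasible unilateral deviation lowers $\Phi$. A local minimum of a potential is a Nash equilibrium.

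**Theorem 3.** *Let $\tau$ be fully observed, with $\alpha^*(\tau)<\infty$. There is a constant $K$ such that the following holds for all $m\ge1$ and $k\ge0$. Take $m$ unit-value resources of type $\tau$, and any functions $\Phi^1,\dots,\Phi^{2^k}:U\to\mathbb R$. Then there is one instance, with at most $2^k+1$ actions per agent, in which every $\Phi^j$ has a local minimum $a^j$ satisfying*
$$\frac{C(a^j)}{\min_{\mathcal A}C}\ge\alpha^*(\tau)-K\sqrt{\frac{k+1}m}.$$
*In particular, the right-hand side is a lower bound on $\mathrm{PoA}(m,k)$ whenever $\tau\in\mathcal T$.*

*Proof.* Use a balanced pair attaining (2). Let $B_i$ be the Hamming ball of radius $D$ around $S_i$. Let $a^j$ minimize $\Phi^j$ over $B_1\times\dots\times B_n$. We show that no agent can lower $\Phi^j$ by moving from $a^j$ to $T_i$.

Fix $i$ and $j$, and define
$$G(u)=\min_{b\in B_{-i}}\Phi^j(u,b),\qquad u\in U_i.$$
Although $a^j_{-i}$ depends on $S_i$, the function $G$ depends only on $S_{-i}$. Condition on $S_{-i}$, and let $\nu$ be the law in Fact 1. Let $\theta$ be the least value of $G$ with $\nu(G\le\theta)\ge\delta$, so that $\nu(G<\theta)<\delta$. By Facts 1 and 2, each of the events
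$$G(T_i)\ge\theta,\qquad B_i\cap\{G\le\theta\}\ne\emptyset$$
fails with probability at most $\delta$. When both hold,
$$\Phi^j(a^j)=\min_{u\in B_i}G(u)\le\theta\le G(T_i)\le\Phi^j(T_i,a^j_{-i}).\tag{5}$$

The total failure probability over all $i,j$ is at most $2n2^k\delta=1/2$. Hence some outcome satisfies (5) for all $i,j$, together with the event in Fact 3. For this outcome, set
$$\mathcal A_i=\{T_i\}\cup\{a_i^j:1\le j\le2^k\}.$$
A deviation from $a^j$ to $T_i$ does not lower $\Phi^j$, by (5). Every other deviation stays in $\prod_iB_i$, where $a^j$ is a minimizer. So $a^j$ is a local minimum, and (4) applies with $a=a^j$ and $o=T$. ∎

## V. Local Resource Allocation Games

We now specialize to the class studied in [1]. The types are fully observed, and $X_i=\{0,1\}$, so that actions are subsets of the resources. A resource's cost $c(x)$ depends only on its load $x$, with $c(0)=0$ and $c(x)>0$ for $x\ge1$. The set $\mathcal T$ is finite, and we write $\alpha^*=\alpha^*(\mathcal T)$.

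Let $\mathcal I$ be the set of nonnegative integer triples $(x,y,z)$ with $z\le\min\{x,y\}$ and $1\le x+y-z\le n$. For a rule $f:\{1,\dots,n\}\to\mathbb R$, extended by $f(0)=f(n+1)=0$, define
$$Lf(x,y,z)=(y-z)f(x+1)-(x-z)f(x).$$
Suppose $J_i(a)=\sum_{r\in a_i}v_rf_r(|a|_r)$, where $|a|_r$ is the load on $r$. Let $x_r,y_r,z_r$ count the agents that use $r$ in $a$, in $o$, and in both. As in [1],
$$\sum_i\big[J_i(o_i,a_{-i})-J_i(a)\big]=\sum_rv_r\,Lf_r(x_r,y_r,z_r).\tag{6}$$

**Lemma 1.** *For these types, $\alpha^*(\tau)$ is finite and equals the least $\alpha$ for which some rule $f$ satisfies*
$$Lf(x,y,z)+c(x)\le\alpha\,c(y)\qquad\forall(x,y,z)\in\mathcal I.\tag{7}$$
*This is the optimal price-of-anarchy computed in [1].*

The rules of [1] induce congestion games, so $\mathrm{PoA}(m,k)\le\alpha^*$. Theorem 2 shows that they are optimal among all uncoupled designs, for every $n$.

### A. The Information Threshold

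**Theorem 4.** *Suppose $\alpha^*>1$. For integers $1\le\ell\le m$ and $k\ge n\ell+\log_2m$,*
$$\mathrm{PoA}(m,k)\le\alpha^*-\frac{\alpha^*-1}{\lceil m/\ell\rceil}.$$
*Consequently, $\mathrm{PoA}(m,k(m))\to\alpha^*$ as $m\to\infty$ if and only if $k(m)=o(m)$.*

*Proof.* Split the resources into $\lceil m/\ell\rceil$ blocks of size at most $\ell$. Let $o$ be optimal. The message names the block that contributes most to $C(o)$, and lists $o^r$ on that block. There are at most $m2^{n\ell}$ messages.

Outside the block, use optimal rules from (7). On a resource $r$ in the block, charge agent $i$ the amount $v_r\max c_r$ if $a_i^r\ne o_i^r$, and nothing otherwise. Adding these charges to Rosenthal's potential gives an exact potential.

On the block, (1) holds for $t=o^r$ and every $s$ with $\alpha=1$. Summing as in (3), every equilibrium satisfies
$$C(a)\le\alpha^*C(o)-(\alpha^*-1)\,C(o)/\lceil m/\ell\rceil.$$

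If $k(m)\ge\beta m$ along a subsequence, with $0<\beta\le1$, then $\ell=\lfloor\beta m/(2n)\rfloor$ gives a constant gain for large $m$. If $k(m)=o(m)$, apply Theorem 3. ∎

### B. Returning to Atomic Congestion Games

Theorem 4 gains an amount of order $k/m$, while Theorem 3 permits $\sqrt{k/m}$. For polynomial congestion games, the larger gain is attainable. As in [1], latencies of degree at most $d$ are represented by the resource costs $\mathcal T=\{x,x^2,\dots,x^{d+1}\}$.

**Theorem 5.** *Fix $d\ge1$. For all but finitely many $n$, and for every $n\ge7$ when $d=1$, there are constants $K_1,K_2>0$ such that*
$$\alpha^*-K_1\sqrt{k/m}\ \le\ \mathrm{PoA}(m,k)\ \le\ \alpha^*-K_2\sqrt{k/m}$$
*whenever $8\log_2m+10\le k\le m$. The upper bound is achieved by assigning each resource one of three fixed load-dependent rules for its type.*

The design spreads its information thinly over all resources. It uses two rules whose guarantees average to $\alpha^*$ but favor different optimal loads. The message picks an assignment of these rules that is slightly correlated with the optimal loads.

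Table 1 shows what Theorem 3 means for known mechanisms. Any potential design whose price-of-anarchy lies a constant below the second column needs $\Omega(m)$ bits. In particular, a toll scheme achieving the third column must use $2^{\Omega(m)}$ different toll vectors on one set of $m$ identical resources.

*Table 1. Values reported in [3]. The second column is for $n=100$, and the third is due to [6], [7].*

| Degree $d$ | $\alpha^*$ | Instance-dependent tolls |
|---|---|---|
| 1 | 2.012 | 2 |
| 2 | 5.101 | 5 |
| 3 | 15.551 | 15 |
| 4 | 55.452 | 52 |
| 5 | 220.401 | 203 |
| 6 | 967.533 | 877 |

## VI. Extensions

### A. Coarse-Correlated Equilibria

Each of our upper bounds comes from an inequality like (3), valid for all $a$ and a fixed optimum $o$. Taking expectations extends it to coarse-correlated equilibria. Each lower bound exhibits a pure equilibrium. All our price-of-anarchy bounds therefore hold for mixed, correlated and coarse-correlated equilibria as well. This matters in Theorem 1, where the optimal rules for a general type need not admit a pure equilibrium.

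### B. Welfare-Maximization Problems

For a welfare function $w$ in place of $c$, reverse the inequality in (1) and maximize $\alpha$. The dual then minimizes $\mathbb E\,w(s)/\mathbb E\,w(t)$ over balanced pairs. Theorems 1–3 carry over with inequalities and error terms reversed: negate utilities and potentials, and use the opposite tails in Fact 3.

For covering problems, let $t$ consist of one uniformly random agent. Independently, let each agent belong to $s$ with probability $1/n$. This pair is balanced, with ratio $1-(1-1/n)^n$. Thus no potential function selected with $o(m)$ bits can improve, for all $n$, on the factor $1-1/e$ achieved in [20], [21]. No complexity assumption is involved.

### C. Designs Without a Potential

For pure equilibria, the potential in Theorem 3 cannot be replaced by the requirement that an equilibrium exist. On the systems of that theorem, $O(\log m)$ bits would then give price-of-anarchy $1$.

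If at most one agent has a choice, set every $J_i=C$. Otherwise, let the message name the optimal cost, which has at most $(m+1)^{|X|}$ possible values. Let it also name two agents that have a choice and, for each, a test of the form $a_i^r=s_i$ that is nonconstant on $\mathcal A_i$.

At optimal allocations, give every agent cost $-1$. Elsewhere, let the two named agents play matching pennies on their test results, with costs $0$ and $1$, and give the others cost $0$. The pure equilibria are exactly the optimal allocations.

## VII. Conclusions

The generalized smoothness program gives the exact optimum over all uncoupled designs. Potential designs need a number of bits linear in the number of resources to beat it by a constant. In polynomial congestion games with sufficiently many agents, the gain follows a square-root law.

Three questions remain open. We do not know the exact rate for the cost functions and agent counts outside Theorem 5. We do not know whether Theorem 3 holds for coarse-correlated equilibria without a potential. Finally, our lower bounds use general action sets, and restrictions such as singleton actions may change the value of information.

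## References

[1] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy," arXiv, April 2019. Extended version: arXiv:1911.07823.

[2] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation – Part I: Characterizing and optimizing the exact price of anarchy," arXiv:1807.01333, 2018.

[3] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," *ACM TEAC*, 2021.

[4] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, 2015.

[5] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077, 2026.

[6] I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos, "Taxes for linear atomic congestion games," *ACM Transactions on Algorithms*, 2010.

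[7] V. Bilò and C. Vinci, "Dynamic taxes for polynomial congestion games," *ACM TEAC*, 2019.

[8] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," in *EC*, 2021.

[9] T. Roughgarden, "Barriers to near-optimal equilibria," in *FOCS*, 2014.

[10] D. Paccagnan and J. R. Marden, "The importance of system-level information in multiagent systems design: Cardinality and covering problems," arXiv:1710.07460, 2017.

[11] G. Christodoulou, V. Gkatzelis, M. Latifian, and A. Sgouritsa, "Resource-aware protocols for network cost-sharing games," arXiv:2007.03751, 2020.

[12] G. Christodoulou, V. Christoforidis, A. Sgouritsa, and I. Vlachos, "Learning-augmented coordination mechanisms," arXiv:2610.36508, 2026.

[13] J. W. Mikkelsen, "Randomization can be as helpful as a glimpse of the future in online computation," in *ICALP*, 2016.

[14] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," in *WINE*, 2010.

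[15] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[17] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, 2003.

[18] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[19] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *International Journal of Game Theory*, 1973.

[20] M. Gairing, "Covering games: Approximation through non-cooperation," in *WINE*, 2009.

[21] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," in *STACS*, 2012.

[22] B. Berger, "The fourth moment method," *SIAM Journal on Computing*, 1997.

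## Appendix

### Proof of Lemma 1

If $f$ satisfies (7), then $f_i(s)=s_if(|s|)$ satisfies (1).

Conversely, take a solution of (1). Let $f(j)$ be the average of $f_i(1,s_{-i})-f_i(0,s_{-i})$ over all $i$ and all $s_{-i}$ with $|s_{-i}|=j-1$. Average (1) over the pairs $(s,t)$ with $|s|=x$, $|t|=y$ and $z$ common users. In each pair, $y-z$ agents join the resource and $x-z$ leave it. By symmetry, the average is (7).

The rule $f=c$ satisfies the constraints with $y=0$, and satisfies the others for large $\alpha$. So the value is finite.

Finally, (7) is affine in $z$, so the extreme values of $z$ suffice. Dividing by $\alpha$ then gives the design program of [1]. ∎

### Preliminaries to the proof of Theorem 5

Let $c(0)=0$, and suppose the increments $\Delta_j=c(j)-c(j-1)$ are positive and strictly increasing. Let $\alpha=\alpha_n$ be the optimal value of (7) for $n$ agents. Following the recursive approach of [3], define
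$$f(x+1)=\min_{(x,y,z)\in\mathcal I,\ y>z}\frac{\alpha c(y)-c(x)+(x-z)f(x)}{y-z},\qquad0\le x<n.\tag{8}$$
By induction, $f$ dominates every optimal rule. The constraints with $y=z$ are preserved by increasing a rule, so $f$ satisfies all of (7).

Call a triple *tight* if $f$ satisfies its constraint with equality. Note that $f(1)=\alpha\Delta_1$, and that the triple $(x,0,0)$ gives $f(x)\ge c(x)/x$.

Put $\pi(x,j)=x+1$ if $j\le n-x$, and $\pi(x,j)=x$ otherwise. For any rule $g$, and $z=\max\{0,x+y-n\}$,
$$Lg(x,y,z)=-x\,g(x)+\sum_{j=1}^yg(\pi(x,j)).\tag{9}$$

**Lemma 2.**

*(a) We have $\alpha>1$, and $f$ is strictly increasing.*

*(b) Every tight triple has $z=\max\{0,x+y-n\}$ and $1\le y<n$. For each $x\in\{0,\dots,n\}$ there is a least tight value $y_x$ of $y$, and*
$$\alpha\Delta_j<f(\pi(x,j))\ \text{ for }2\le j\le y_x,\qquad\alpha\Delta_j\ge f(\pi(x,j))\ \text{ for }j>y_x.$$
*The only other value that can be tight is $j=y_x+1$, in which case $\alpha\Delta_j=f(\pi(x,j))$. At $x=0$, only $y=1$ is tight.*

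*(c) $\alpha_{n+1}>\alpha_n$.*

*Proof.* (a) Adding the constraints $(0,1,0)$, $(1,1,0)$ and $(2,1,1)$ gives $c(1)+c(2)\le3\alpha c(1)$. Hence $\alpha>1$.

Suppose $f(x+1)\le f(x)$ for some $1\le x<n$. A minimizing triple in (8) then gives
$$\alpha c(y)-c(x)\le(y-x)f(x+1).$$
Since $\alpha>1$, we have $y\ne x$. Let $\lambda=(\alpha c(y)-c(x))/(y-x)$.

If $y>x$, then $\Delta_x<\lambda\le f(x+1)$. The triple $(x-1,y,x-1)$ gives $(y-x+1)f(x)\le(y-x)\lambda+\Delta_x$. Thus $f(x)<\lambda\le f(x+1)$, a contradiction.

If $y<x$, then $f(x+1)\le\lambda<\Delta_{x+1}$. The triple $(x+1,y,y)$ gives $(x-y+1)f(x+1)\ge(x-y)\lambda+\Delta_{x+1}$. Thus $f(x+1)>\lambda$, again a contradiction.

(b) For $0<x<n$, part (a) shows that $Lf$ strictly decreases in $z$. For $x\in\{0,n\}$ only one $z$ is admissible. So only the least admissible $z$ can be tight.

With this $z$, (9) shows that the slack in (7) changes by $\alpha\Delta_j-f(\pi(x,j))$ as $y$ moves from $j-1$ to $j$. These changes strictly increase with $j$. For $x\ge1$ the first change is negative, so $y=0$ is not tight. For $x=0$ the first change is zero, so only $y=1$ is tight.

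Each $x<n$ has a tight triple by (8). Some triple with $y=z$ must also be tight. Otherwise, by continuity of (8) in $\alpha$, a smaller $\alpha$ would be feasible. Since $y=z=\max\{0,x+y-n\}$ and $y\ne0$, this triple has $x=n$.

The tight values at each $x$ are therefore the positive minimizers of a strictly convex sequence. This gives the stated inequalities and the description of ties.

If $y=n$ were tight at some $x$, then $\alpha\Delta_n\le f(n)$. The value $y=n$ would then minimize the slack at $x=n$, forcing $(\alpha-1)c(n)=0$. This contradicts (a).

(c) Adding an agent adds constraints, so $\alpha_{n+1}\ge\alpha_n$. Suppose both equal $\alpha$, and let $f'$ be the rule (8) for $n+1$ agents. Its restriction is optimal for $n$ agents, so $f'(n)\le f(n)$. Take $y=y_n$. The constraint $(n,y,y-1)$ for $n+1$ agents, and part (a) for $f'$, give
$$\alpha c(y)-c(n)\ge f'(n+1)-(n-y+1)f'(n)>-(n-y)f(n).$$
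This contradicts the tightness of $(n,y,y)$ for $f$. ∎

**Lemma 3.** *Suppose that*
$$f(n)>\alpha\Delta_2\quad\text{and}\quad f(l)\ne\alpha\Delta_2\ \text{ for all }l.\tag{10}$$
*Then there are rules $f^+,f^-,f^0$, a function $h$ with $h(0)=0<h(1)$, and constants $\gamma,H>0$ such that, on $\mathcal I$,*
$$Lf^\pm+c(x)\le\alpha c(y)\mp h(y),\tag{11}$$
$$Lf^0+c(x)\le(\alpha-\gamma)c(y)+H\,\mathbf 1[y=1].\tag{12}$$

*Proof.* We construct $g$ and $h$ with $Lg=h(y)$ on every tight triple.

Let $\eta_1,\eta_2$ be free parameters. For $j\ge3$, put $\eta_j=g(l)$ if $f(l)=\alpha\Delta_j$ for some $l$, which is then unique, and put $\eta_j=0$ otherwise. Let $h(y)=\sum_{j\le y}\eta_j$. For $x=0,\dots,n-1$ in turn, define $g(x+1)$ by requiring $Lg=h(y_x)$ at the tight triple with $y=y_x$.

This is well defined. The coefficient of $g(x+1)$ is $\min\{y_x,n-x\}\ge1$. For $3\le j\le y_x$, Lemma 2(b) gives $\alpha\Delta_j<f(x+1)$, so $h(y_x)$ involves only values $g(l)$ with $l\le x$.

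At $x=n$, the required equation is
$$h(y_n)+(n-y_n)g(n)=0.$$
Its left side is linear in $(\eta_1,\eta_2)$. At $(0,1)$, all values of $g$ and all $\eta_j$ are nonnegative, by induction. Moreover $y_n\ge2$ by (10), so the left side is at least $1$ there. We can therefore set $\eta_1=1$ and choose $\eta_2$ to satisfy the equation.

Any remaining tight triple has $y=j=y_x+1$ and $f(\pi(x,j))=\alpha\Delta_j$. By (10), $j\ge3$. By (9), moving from $y_x$ to $j$ adds $g(\pi(x,j))=\eta_j$ to both $Lg$ and $h$. Hence $Lg=h(y)$ on all tight triples.

The other triples have positive slack. For small $\epsilon>0$, the rules $f^\pm=f\mp\epsilon g$ thus satisfy (11), with $\epsilon h$ in place of $h$.

For (12), let $g^0(x)=(2n)^{-x}$ for $1\le x\le n$. A tight triple with $y\ne1$ has $x\ge1$ and $y<n$, so $z<x$. At such a triple,
$$Lg^0\le n(2n)^{-x-1}-(2n)^{-x}<0.$$
For small $\epsilon$, the rule $f^0=f+\epsilon g^0$ therefore satisfies every constraint with $y\ne1$ strictly. Choose $\gamma$ small and $H$ large. ∎

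**Lemma 4.** *For $c(x)=x^p$ with integer $p\ge2$, condition (10) holds for all but finitely many $n$. For $p=2$ it holds for all $n\ge7$.*

*Proof.* By Young's inequality, there is an $\bar\alpha$ with $2y(x+1)^{p-1}\le x^p+\bar\alpha y^p$ for all integers $x,y\ge0$. The rule $2x^{p-1}$ then satisfies (7) with $\bar\alpha$, so $\alpha_n\le\bar\alpha$ for every $n$.

Since $f(l)\ge c(l)/l\ge l$, the first part of (10) holds for large $n$. The second part can fail only at an index $2\le l\le\bar\alpha\Delta_2$.

Whenever $f(l)\le\alpha\Delta_2$, Lemma 2(b) gives $y_x=1$ for all $x<l$. For these $x$,
$$f(x+1)=\alpha+xf(x)-x^p.$$
Hence $f(l)=A_l\alpha-B_l$, where $A_l$ and $B_l$ do not depend on $n$, and $B_l>0$ for $l\ge2$. The equation $A_l\alpha-B_l=\alpha\Delta_2$ has at most one solution $\alpha$. By Lemma 2(c), each of the finitely many indices $l$ excludes at most one $n$.

Now let $p=2$, so that $\Delta_2=3$. For six agents, add the constraints $(x,1,0)$, $x=0,\dots,5$, with weights $480,480,240,80,20,4$, and the constraint $(6,2,2)$ with weight $1$. The terms in $f$ cancel, leaving $2616\le1308\,\alpha_6$. By Lemma 2(c), $\alpha_n>2$ for $n\ge7$. By [3, Table 1 and Sec. 4], $\alpha_n<2.02$ for all $n$.

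For $l=2,3,4,5$, the expressions $A_l\alpha-B_l$ are
$$2\alpha-1,\qquad5\alpha-6,\qquad16\alpha-27,\qquad65\alpha-124.$$
For $2<\alpha<2.02$, the first three differ from $3\alpha$ and the last exceeds it. Hence $f(l)\ne3\alpha$ for $l\le4$, and $f(5)>3\alpha$. Since $f$ is increasing, (10) follows. ∎

The last ingredient is a standard use of the fourth moment method [22].

**Lemma 5.** *If $8\log_2m+10\le k\le m$, there is a set $\Sigma\subseteq\{\pm1\}^m$ with $|\Sigma|<2^k$ such that, for every $w\in\mathbb R^m$,*
$$\max_{\sigma\in\Sigma}\sum_r\sigma_rw_r\ge\sqrt{\frac k{18m}}\,\|w\|_1.$$

*Proof.* Split the coordinates into $\lfloor k/2\rfloor$ blocks, each of size at most $6m/k$. Take a four-wise independent family of at most $(2m)^4$ unbiased sign vectors. One such family evaluates the polynomials of degree at most three at $m$ points of a binary field, and keeps one bit of each value.

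Let $\Sigma$ consist of these vectors with any set of blocks negated. Then $|\Sigma|\le2^{k/2}(2m)^4<2^k$.

For a random vector $\sigma$ in the original family and a block $b$, put $Z_b=\sum_{r\in b}\sigma_rw_r$. Then $\mathbb EZ_b^2=\|w_b\|_2^2$ and $\mathbb EZ_b^4\le3\|w_b\|_2^4$. The Hölder and Cauchy–Schwarz inequalities give
$$\mathbb E|Z_b|\ge\frac{\|w_b\|_2}{\sqrt3}\ge\sqrt{\frac k{18m}}\,\|w_b\|_1.$$
Choose a vector for which $\sum_b|Z_b|$ is at least its mean, and negate the blocks with $Z_b<0$. ∎

### Proof of Theorem 5

The lower bound follows from Theorem 3, applied to a type attaining $\alpha^*$.

For the upper bound, Lemma 4 shows that (10) holds for every $p=2,\dots,d+1$, for the stated values of $n$. Lemma 3 gives (11) and (12) for these types, and the inequalities remain true with $\alpha^*$ in place of $\alpha$.

For $c(x)=x$, the constant rule $1$ gives $Lf+c(x)=y$. Since $\alpha^*>1$, this rule satisfies both inequalities, with $h(y)=(\alpha^*-1)\mathbf 1[y=1]$ and $\gamma=\alpha^*-1$.

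Choose $\gamma$ and $H$ valid for all types. Let $h_0>0$ be the least value of $h(1)$ among them.

The menu has one entry in which every resource uses its rule $f^0$. For each $\sigma\in\Sigma$, it has an entry in which resource $r$ uses $f^+$ or $f^-$ according to $\sigma_r$. These are at most $2^k$ congestion games, and each has a potential.

Given an instance, let $o$ be optimal and put
$$V=\sum_{r:\,|o|_r=1}v_r,\qquad w_r=v_r\,h_r(|o|_r),$$
where $h_r$ is the function $h$ for the type of $r$. Then $\|w\|_1\ge h_0V$.

If $HV\le\gamma C(o)/2$, select the entry $f^0$. By (6) and (12), every equilibrium $a$ satisfies
$$C(a)\le(\alpha^*-\gamma)C(o)+HV\le(\alpha^*-\gamma/2)\,C(o).$$

Otherwise, select the vector $\sigma$ given by Lemma 5. By (6) and (11), every equilibrium $a$ satisfies
$$C(a)\le\alpha^*C(o)-\sum_r\sigma_rw_r\le\left(\alpha^*-\frac{\gamma h_0}{2H}\sqrt{\frac k{18m}}\right)C(o).$$

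Since $k\le m$, both cases give the upper bound with $K_2=\min\{\gamma/2,\ \gamma h_0/(2\sqrt{18}\,H)\}$. ∎
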